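# The Sharp Horizon Exponent of Distributionally Robust Evaluation and Stopping with a Simulator and a Fixed KL Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for distributionally robust reinforcement learning typically grow with the number of states or require structure in the model. We ask what robustness costs without either, for policy evaluation and optimal stopping. The learner has a simulator, payoffs lie in $[0,1]$, and each of $T$ transitions may be perturbed in a Kullback–Leibler (KL) ball of radius $\Delta/T$, where the total budget $\Delta$ is fixed.

For every sufficiently large fixed $k$, as $T\to\infty$, we show that $T^{k+3}$ simulator calls give value error and robust regret at most $(C\Delta/k)^{k/2}$, whatever the number of states. With $T^{k-o(1)}$ calls, no algorithm does better than $(c\Delta/k)^{k/2}$. Accuracy $\varepsilon$ therefore costs a polynomial in $T$ whose optimal degree is
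$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
The lower bound already holds for evaluating a path-dependent payoff of fair coin flips. In particular, robust policy evaluation has no simulation algorithm polynomial in both $T$ and $1/\varepsilon$, even when the transitions are known and none is rare.

## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Robust Markov decision processes (Iyengar, 2005; Nilim and El Ghaoui, 2005) model this by letting an adversary perturb each transition. Zhou et al. (2021) studied how to learn in this model under KL perturbations, and proved an $O_P(1/\sqrt n)$ regret bound for tabular problems. The tabular theory has since been sharpened considerably (Yang et al., 2022; Shi and Chi, 2024; Wang et al., 2026).

Many of the motivating problems are not tabular. The largest experiment of Zhou et al. is a basket of American options with more than $10^{17}$ states. They handle it by state aggregation and leave the non-tabular theory open. Later work on large state spaces uses function classes (Panaganti et al., 2022; Blanchet et al., 2023) or specially structured ambiguity sets (Li et al., 2026). Sparse sampling (Kearns et al., 2002) needs no such structure, but its cost is exponential in the horizon.

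Without robustness, evaluation and stopping need no structure either. Monte Carlo evaluates a policy with $O(T/\varepsilon^2)$ transitions on any state space. Goldberg and Chen (2018) solve general stopping problems at a cost polynomial in $T$ for each fixed accuracy.

There is some reason to expect that mild robustness is also cheap. Radius $\Delta/T$ is the discrete analogue of bounded drift ambiguity (Chen and Epstein, 2002). Related semilinear heat equations can be solved at a cost polynomial in the dimension and $1/\varepsilon$ (Hutzenthaler, Jentzen and Kruse, 2022). We show that this expectation fails for general state spaces, and we determine the rate that holds instead.

### 1.1 Our Contributions

First, we prove a lower bound for all adaptive algorithms. For large fixed $k$, beating error $(c\Delta/k)^{k/2}$ takes $T^{k-o(1)}$ calls, even on a binomial tree. Every transition of the hard instances has probability $1/2$, so the obstruction is unrelated to the sensitivity of KL balls to rare events. The robust value depends on local volatilities, and we hide these at $k$ nested scales.

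Second, we give an algorithm that attains error $(C\Delta/k)^{k/2}$ with $T^{k+3}$ calls, for fixed $\Delta,k$ and large $T$. It covers both evaluation and stopping, with no assumption on the transition law. Matching the lower bound requires that each level of nesting cost only $T^{1+o(1)}$. We achieve this with a multiscale estimator of the robust correction and a random thinning of the exercise dates.

To our knowledge, neither the optimal exponent nor the impossibility of a fully polynomial scheme on binomial trees was known.

Several ingredients come from earlier work. The outer loop is the Picard iteration for backward stochastic differential equations, with its standard energy estimate (Pardoux and Peng, 1990; El Karoui et al., 1997). Hutzenthaler, Kruse and Nguyen (2022) identified the square-root-factorial speed of that iteration. Our lower bound shows that, in the present model, this speed limits every algorithm. The moment-matching priors follow Lepski et al. (1999) and Wu and Yang (2016).

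## 2 A Distributionally Robust Formulation of Non-Tabular Stopping

### 2.1 Standard Evaluation and Stopping with a Simulator

An *instance* consists of disjoint state sets $\mathcal S_0,\dots,\mathcal S_T$, a law $P_s$ on $\mathcal S_{t+1}$ for each $s\in\mathcal S_t$ with $t<T$, and a payoff $g(s)\in[0,1]$. We take the state sets to be countable, only to avoid questions of measurability. A policy $\pi$ stops at $s$ with probability $\pi(s)$, and must stop at time $T$.

**Assumption 1.** *Simulator.* A call at $s$ returns $g(s)$ and, before time $T$, an independent draw from $P_s$. Cost is the number of calls.

Our algorithm for general instances calls the simulator only at states it has already seen. The lower bounds allow calls at any state and reveal $P$ to the learner.

An *evaluation instance* has $g=0$ before time $T$, so there is no decision to make. This includes evaluating a deterministic policy in a finite-horizon MDP with deterministic rewards of total in $[0,1]$: record the accumulated reward in the state.

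A *binomial instance* has $\mathcal S_t=\{\pm1\}^t$, and each transition appends a fair coin flip.

For a bounded function $f$ and $s\in\mathcal S_t$, write
$$Pf(s)=\mathbb E_{P_s}f,\qquad v(f)(s)=\operatorname{Var}_{P_s}f,\qquad Gf(s)=\mathbb E_s\sum_{u=t}^{T-1}f(s_u).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Distributionally Robust Evaluation and Stopping

**Assumption 2.** *Fixed total budget.* Each transition is perturbed within KL radius $\delta=\Delta/T$, where $\Delta>0$ does not depend on the sample size. Payoffs are not perturbed.

By the chain rule, the perturbed path law is then within KL distance $\Delta$ of the nominal one. For comparison, the single-asset option experiments of Zhou et al. use $T=20$ and per-step shifts of up to about $0.1$.

**Definition 1.** Let $\rho f(s)=\inf\{\mathbb E_Qf: D_{\rm KL}(Q\|P_s)\le\delta\}$. The robust value of $\pi$ and the optimal robust value equal $g$ on $\mathcal S_T$, and elsewhere satisfy
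$$V^\pi=\pi g+(1-\pi)\rho V^\pi,\qquad V=\max\{g,\rho V\}.$$

**Definition 2.** The distributionally robust regret of $\pi$ is $\|V-V^\pi\|_\infty$. A policy *uses $n$ calls* if each decision is made by an independent run of an algorithm that makes at most $n$ calls.

We address two questions, uniformly over the number of states.

**Q1.** How many calls are needed to estimate $V(s)$?

**Q2.** How many calls are needed to act with small robust regret?

## 3 Policy Learning in Distributionally Robust Stopping

Fix an integer $k$ and a tolerance $\eta\in(0,1]$. The notation $O^*(\cdot)$ hides a factor $C'(\log T)^{C'}$, where $C'$ depends only on $\Delta,k,\eta$.

### 3.1 Strong Duality

Call $\kappa(f)=Pf-\rho f\ge0$ the *premium* of $f$.

**Lemma 1** (Hu and Hong, 2013, Theorem 1). *For bounded $H$ and $\delta>0$,*
$$\sup_{D_{\rm KL}(Q\|P)\le\delta}\mathbb E_QH=\inf_{\alpha>0}\{\alpha\log\mathbb E_Pe^{H/\alpha}+\alpha\delta\}.$$

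Fix $s$. Let $D=f(s')-Pf(s)$ with $s'\sim P_s$, and let $F_\pm(y)=\mathbb P(\pm D>y)$. Lemma 1 and integration by parts give
$$\kappa(f)(s)=\inf_{\alpha>0}\{\alpha\log(1+\Psi(\alpha))+\alpha\delta\},\tag{1}$$
where
$$\Psi(\alpha)=\mathbb E\Big[e^{-D/\alpha}-1+\frac D\alpha\Big]=\frac1\alpha\int_0^\infty\big[(1-e^{-y/\alpha})F_+(y)+(e^{y/\alpha}-1)F_-(y)\big]dy.\tag{2}$$

### 3.2 Distributionally Robust Policy Evaluation

A *sampler* for $U$ is a randomized procedure whose output at $s$ has mean $U(s)$. Suppose its second moment is at most $A^2$ at every state.

A typical premium has order $1/T$. It may come from frequent deviations of size $T^{-1/2}$, or from deviations of order one that have probability $1/T$. The first kind needs a few accurate evaluations, and the second needs many rough ones. Algorithm 1 treats each scale separately. Its parameter $\gamma\in(0,1)$ is a small constant depending on $A$ and $\eta$.

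> **Algorithm 1: Premium at $s$, given a sampler for $U$**
>
> 1. Form the grid of points $y_j=\sqrt{\gamma\delta}\,(1+\gamma)^j\le2A$, $j\ge0$.
> 2. Estimate $PU(s)$ within $\gamma y_0/4$.
> 3. For each $j$, draw $n_j=\lceil y_j^2\delta^{-1}\log^4T\rceil$ successors and estimate $U$ at each within $\gamma y_j/4$. Steps 2 and 3 use medians of means, each with failure probability $T^{-5}$.
> 4. For $y\in[y_j,(1+\gamma)y_j)$, let $\widehat F_\pm(y)$ be the fraction of those $n_j$ estimated deviations with $\pm\widehat D>y_j$. Set $\widehat F_\pm=0$ outside $[y_0,2A]$.
> 5. Define $\widehat\Psi$ by the integral in (2). Return
> $$R=\min\Big\{2A,\ \inf_{\alpha\ge\eta}\big[\alpha\log(1+\widehat\Psi(\alpha))+\alpha\delta\big]\Big\}.$$

The next procedure charges the premium of the previous iterate as a running cost. It computes that cost at only about one date per path.

> **Algorithm 2: The sampler $X_i(s)$, $0\le i\le k$**
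>
> 1. If $s\in\mathcal S_T$, return $g(s)$.
> 2. A *continuation sample* is $Y=X_i(s')-TBR$. Here $s'\sim P_s$, $B\sim\mathrm{Bernoulli}(1/T)$, and $R$ is the output of Algorithm 1 at $s$ with sampler $X_{i-1}$. All randomness is fresh. Compute $R$ only if $B=1$, and put $R=0$ if $i=0$.
> 3. If $g(s)=0$, return one continuation sample. Otherwise return the larger of $g(s)$ and the average of $M$ independent continuation samples.

On an evaluation instance, averaging copies of $X_k$ gives the estimator.

### 3.3 Policy Learning via Thinning of Exercise Dates

Algorithm 2 branches at every state with positive payoff. We therefore reduce the number of such states on a path to a constant independent of $T$. Define the *color* of $s$ as $\lfloor g(s)/\eta\rfloor$, and set
$$L=\lceil2e^{(\Delta+1)/\eta}\rceil,\qquad J=\lceil L(1+L(1+1/\eta))\rceil.$$

> **Algorithm 3: Robust value and stopping decision at $s$**
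>
> 1. Augment the chain with a flag and a running count of flags. Flag the starting state. At each later state, simulate $L$ independent paths, and flag the state if one of them never returns to its color.
> 2. Keep the payoff at the first $J$ flagged states of a path, and replace all other payoffs by zero. Call this the *thinned instance*.
> 3. On the thinned instance, average $\lceil16A^2/\eta^2\rceil$ copies of $X_k$. Abort with output zero after $T^{k+5/2}$ calls.
> 4. Let $\widehat V(s)$ be the median of $\lceil C\log T\rceil$ such runs, clipped to $[0,1]$.
> 5. For target accuracy $\varepsilon$, stop if and only if $g(s)\ge\widehat V(s)-\varepsilon$.

### 3.4 Theoretical Guarantee

We first state the convergence of Algorithm 2. Throughout, $A=C2^k(1+\Delta)^2$ with $C$ sufficiently large, and $M=\lceil(AJ/\eta)^2\rceil$.

**Proposition 1.** *Let $T\ge k\ge1600(1+\Delta)$, and suppose every path has at most $J$ states with positive payoff. Suppose the premium routine returns $R\ge0$ with*
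$$\|R-\kappa(U)(s)\|_{L^2}\le\eta\,\big(\kappa(U)(s)+4\delta\big)\tag{3}$$
*whenever its sampler has mean $U$ and second moment at most $A^2$. Then every $X_i$ has second moment at most $A^2$, and*
$$\|\mathbb EX_k-V\|_\infty\le9(1+\Delta)(1600\Delta/k)^{k/2}+30\cdot2^k(1+\Delta)\eta .$$

The following theorem answers Q1.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and let $k\ge C(1+\Delta)$ be an integer.*

*(a) For a suitable $\eta=\eta(\Delta,k)$ and all $T\ge T_0(\Delta,k)$, Algorithm 3 makes at most $T^{k+3}$ calls. For every instance and state, with probability at least $1-T^{-2}$,*
$$|\widehat V(s)-V(s)|\le(C\Delta/k)^{k/2}.$$

*(b) Suppose $T\ge\max\{2,\ 16k^2/\Delta,\ Ck^5\log^2T\}$. Every algorithm making at most*
$$\Big(\frac{T}{Ck^5\log^2T}\Big)^k\tag{4}$$
*calls has expected absolute error at least $(c\Delta/k)^{k/2}$ at the root of some binomial evaluation instance.*

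The same rate answers Q2.

**Theorem 2.** *Under the conditions of Theorem 1(a), the policy of Algorithm 3 uses at most $T^{k+3}$ calls and has robust regret at most $(C\Delta/k)^{k/2}$ on every instance. Under the conditions of Theorem 1(b), every policy using at most (4) calls has robust regret at least $(c\Delta/k)^{k/2}$ on some binomial instance.*

The proofs are in the supplementary material. Let $N(T,\varepsilon)$ be the least number of calls that guarantees expected value error at most $\varepsilon$ on all instances.

**Corollary 1.** *Fix $\Delta>0$. As $\varepsilon\to0$, both the lower and the upper limit of $\log N(T,\varepsilon)/\log T$ over $T\to\infty$ equal*
$$(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*The same holds for evaluation instances alone, and for robust regret in place of value error.*

*Proof.* For any fixed $a>0$, the large solution of $(a/k)^{k/2}=\varepsilon$ satisfies $k\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Apply Theorems 1 and 2. ∎

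## 4 The Binomial Model

The gambling and single-asset experiments of Zhou et al. perturb the bias of a coin. For a fair coin and $\delta\le\log2$, the KL ball is an interval $[(1-\theta)/2,(1+\theta)/2]$ with $\delta\le\theta^2\le2\delta$. Hence
$$\kappa(f)(s)=\tfrac\theta2\,|f(s,+1)-f(s,-1)|.\tag{5}$$
In this model we can also let the horizon and the inverse accuracy grow together.

**Corollary 2.** *Fix $\Delta>0$ and let $T=\lceil1/\varepsilon\rceil$. As $\varepsilon\to0$, the optimal number of calls for expected error $\varepsilon$ on binomial evaluation instances is*
$$\exp\Big(\Theta\Big(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\Big).$$

*Proof.* The lower bound is Theorem 1(b) with $k=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$.

For the upper bound, estimate (5) by averaging $\lceil A^2/(\eta^2\delta)\rceil$ samples at each child. This satisfies (3). Apply Proposition 1 with $k=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and $\eta=\varepsilon2^{-k}/(120(1+\Delta))$. For small $\varepsilon$, the bias is at most $\varepsilon/2$.

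Since $2^k=\varepsilon^{-o(1)}$, each level multiplies the expected cost by $\varepsilon^{-O(1)}$. Average $\lceil16A^2/\varepsilon^2\rceil$ copies of $X_k$, clip to $[0,1]$, and abort at $4/\varepsilon$ times the bound on the expected cost. The error is at most $\varepsilon$ and the cost is $\varepsilon^{-O(k)}$. ∎

**Remark 1.** The lower bounds use the ambiguity set only through (5). They therefore also hold for $\chi^2$ balls with radius of order $1/T$, and for total variation balls supported on the two children with radius of order $T^{-1/2}$. They also apply to offline data at independently chosen states, since the learner could have simulated those data.

## 5 Conclusion

For a fixed total KL budget, we have determined the horizon exponent of robust evaluation and stopping, including its leading constant as $\varepsilon\to0$. Nominal evaluation has exponent at most one. Any positive budget makes the exponent unbounded as the accuracy improves.

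The general upper bound identifies a rate and is not a practical method: its threshold $T_0(\Delta,k)$ is very large, and it needs a simulator. The hard payoffs are path dependent, so structured payoffs may be easier. We have not determined the sharp rate when $\delta T\to\infty$, which includes a fixed per-step radius.

# Supplementary Materials

## 6 Technical Lemmas

The first two lemmas justify Algorithms 1 and 3.

**Lemma 2.** *For $\gamma$ small in terms of $A,\eta$, and $T$ large in terms of $A,\eta,\Delta$, Algorithm 1 satisfies (3). It makes $O^*(T)$ calls to the simulator and the sampler.*

*Proof.* There are $O^*(1)$ grid points. Scale $j$ costs $n_j\,O^*(y_j^{-2})=O^*(1/\delta)$, and so does step 2.

Put $\beta_j=\delta/(y_j^2\log^2T)$. When the medians of means succeed, $|\widehat D-D|\le\gamma y_j/2$ at scale $j$. In that case,
$$\pm D>(1+\gamma)y_j\ \Longrightarrow\ \pm\widehat D>y_j\ \Longrightarrow\ \pm D>y_j/(1+\gamma).$$
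By Bernstein's inequality, an event of probability $p$ has empirical frequency within $\gamma p+C\log T/(\gamma n_j)\le\gamma p+\beta_j$ of $p$, except with probability $T^{-5}$. Thus, with probability at least $1-T^{-3}$, for all $j$ and all $y\le 2A$ in the $j$th cell,
$$(1-\gamma)F_\pm((1+\gamma)y)-\beta_j\le\widehat F_\pm(y)\le(1+\gamma)F_\pm\big(y/(1+\gamma)^2\big)+\beta_j .$$
The value $F_\pm(y)$ lies between the same bounds.

Write $v=\mathbb ED^2$, so that $\int y(F_++F_-)\,dy=v/2$. Integrate the difference of the bounds against $y\,dy$. The $F_\pm$ terms contribute at most $C\gamma v$, by a change of variables. The $\beta_j$ terms contribute $o(\delta)$, and the interval $[0,y_0]$ contributes at most $\gamma\delta$. Hence
$$\sum_\pm\int_0^{2A}y\,|\widehat F_\pm-F_\pm|\,dy\le C\gamma(v+\delta).$$

Let $\Lambda=e^{2A/\eta}$ and $\alpha\ge\eta$. Since $|D|\le2A$, the coefficients of $F_\pm(y)$ in (2) lie in $[0,\Lambda y/\alpha^2]$ on the relevant range, and $\Psi(\alpha)\ge v/(2\Lambda\alpha^2)$. For small $\gamma$, therefore,
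$$|\widehat\Psi(\alpha)-\Psi(\alpha)|\le\eta\Psi(\alpha)+\eta^2\delta/\alpha^2.$$
The function $\log(1+x)$ is concave and 1-Lipschitz on $[0,\infty)$ and vanishes at zero. So $\alpha\log(1+\widehat\Psi)$ differs from $\alpha\log(1+\Psi)$ by at most $\eta\alpha\log(1+\Psi)+\eta\delta$.

Restricting (1) to $\alpha\ge\eta$ adds at most $\eta\delta$, because $\alpha\log\mathbb Ee^{-D/\alpha}$ is nonincreasing in $\alpha$. As $\kappa\le2A$, we obtain $|R-\kappa|\le\eta\kappa+3\eta\delta$ on the good event. Its complement adds at most $2AT^{-3/2}\le\eta\delta$ to the $L^2$ error. ∎

**Lemma 3.** *Let $V'$ be the robust value of the thinned instance, with KL balls around its augmented transition laws. At the starting state, $V-2\eta\le V'\le V$. One call to the thinned instance costs $O(LT)$ original calls.*

*Proof.* The cost bound is immediate. Payoffs have only decreased, and any original perturbation can be lifted by keeping the conditional law of the flag. Thus $V'\le V$.

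Let $q(s)$ be the nominal probability that no later state has the color of $s$. A state other than the start is flagged with probability $p=1-(1-q)^L$, and
$$Lq(1-p)\le p\le Lq.$$
The first inequality also holds at the start, where $p=1$. A path has at most one last visit to each color, so $\mathbb E\sum_uq(s_u)\le1+1/\eta$. By Markov's inequality, more than $J$ flags occur with probability at most $1/L$.

Let $\tau$ be the first time that $V=g$. Let $\tau'$ be the first flagged time $u\ge\tau$ at which $s_u$ has the color of $s_\tau$. Let $E_u$ be the event that $u\ge\tau$, that $s_u$ has this color, and that $\tau'$ has not occurred before $u$. Decomposing by the last visit to the color gives
$$\mathbb P(\tau'\text{ does not exist})=\sum_u\mathbb E[1_{E_u}(1-p_u)q(s_u)]\le\frac1L\sum_u\mathbb E[1_{E_u}p_u]\le\frac1L.$$
Set $\tau'=T$ in that case. Call a path *bad* if this happens or if it has more than $J$ flags.

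Let $Q$ be the path law given by the minimizing kernels for $V'$. These exist because KL balls are weakly compact. The chain rule gives $D_{\rm KL}(Q\|\mathbb P)\le\Delta$, so data processing gives
$$Q(\text{bad})\le\frac{\Delta+\log2}{\log(L/2)}\le\eta.$$

Under $Q$, the process $V'$ is a supermartingale that dominates the thinned payoff $g'$. Each kernel of $Q$ has its original-state marginal in the original ball, so $V$ is a $Q$-submartingale up to $\tau$. At the start, therefore,
$$V'\ge\mathbb E_Qg'_{\tau'}\ge\mathbb E_Qg(s_\tau)-2\eta\ge V-2\eta.\qquad∎$$

The next two lemmas serve the lower bound. For $X:\{\pm1\}^m\to\mathbb R$, let $\overline X$ and $\|X\|$ be its mean and $L^2$ norm under the uniform law. Let $\mathcal E(X)$ be its $m$-step robust value under (5).

At a node of depth $t$, let $Z_t(X)$ be half the difference between the averages of $X$ over the two child subtrees. Define
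$$\Phi(X)=\overline{\textstyle\sum_{t<m}|Z_t(X)|}.$$
Orthogonality of martingale increments gives $\overline{\sum_tZ_t(X)^2}\le\|X\|^2$. Thus $\Phi$ is a seminorm with $\Phi(X)\le\sqrt m\,\|X\|$.

**Lemma 4.** *If $\lambda=\theta\sqrt m\le1/2$, then*
$$|\mathcal E(X)-\overline X+\theta\Phi(X)|\le2\lambda^2\|X\|.$$

*Proof.* Let $Y_t$ be the robust value at depth $t$, and let $Z'_t$ be half the difference of its two successor values. Put $K=\theta\sum_{t<m}|Z'_t|$. By (5), $Y_t-\theta\sum_{u<t}|Z'_u|$ is a martingale with terminal value $X-K$. Hence $Z'=Z(X-K)$ and
$$\mathcal E(X)=\overline X-\theta\Phi(X-K).$$
Cauchy–Schwarz gives $\|K\|\le\lambda\|X-K\|$, so $\|K\|\le2\lambda\|X\|$. Finally, $\theta|\Phi(X-K)-\Phi(X)|\le\lambda\|K\|$. ∎

**Lemma 5.** *For every integer $r\ge1$ there are symmetric laws $\nu_0,\nu_1$ on $[-6r,6r]$, with variance one and equal moments up to order $r$, such that*
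$$\mathbb E_{\nu_0}|\xi|-\mathbb E_{\nu_1}|\xi|\ge1/4.$$

*Proof.* Suppose a polynomial $p$ of degree at most $r$ is within $1/8$ of $x^{-1/2}$ on $[1,30r^2]$. Then $p(1)-p(4)\ge1/4$, so $|p'|\ge1/12$ somewhere. Markov's polynomial inequality gives
$$|p'|\le\frac{2r^2(9/8)}{30r^2-1}<\frac1{12},$$
a contradiction.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\mu_0,\mu_1$ on this interval with equal moments up to order $r$ and $\int x^{-1/2}d(\mu_0-\mu_1)\ge1/4$. Let $W$ have law $x^{-1}\mu_h(dx)$, with the remaining mass at zero. Take $\nu_h$ to be the law of $\pm\sqrt W$ with a fair sign. The claims follow from $\mathbb EW^j=\int x^{j-1}d\mu_h$ for $j>0$. ∎

## 7 Proof of Proposition 1

**Two estimates.** If $\mathbb ED=0$ and $|D|\le d$, Bernstein's bound gives
$$\log\mathbb Ee^{-uD}\le\frac{u^2\,\mathbb ED^2}{2(1-ud/3)}\qquad(0<u<3/d).$$
By Lemma 1, the corresponding premium is at most $\sqrt{2\delta\,\mathbb ED^2}+\delta d/3$. Since $\kappa$ is sublinear, on $\mathcal S_t$ we have
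$$|\kappa(f)-\kappa(f')|\le\sqrt{2\delta\,v(f-f')}+\delta\sup_{\mathcal S_{t+1}}|f-f'|.\tag{6}$$

Next, suppose $|e|\le|Pe|+f$ with $f\ge0$. Then $e^2-(Pe)^2\le2|e|f$. Summing along a path gives
$$Gv(e)(s)\le\mathbb E_se(s_T)^2+2G(|e|f)(s).\tag{7}$$

Taking $e=1-V$ and $f=\kappa(V)$ gives $Gv(V)\le1+2G\kappa(V)$. By (6) and Cauchy–Schwarz, $G\kappa(V)\le\sqrt{2\Delta\,Gv(V)}+\Delta$. Consequently,
$$Gv(V)\le2+12\Delta,\qquad G\kappa(V)\le1+6\Delta.\tag{8}$$

**A weighted norm.** Put $\ell=\lceil T/k\rceil$ and $\omega_t=2^{(T-t)/\ell}\in[1,2^k]$. For $e$ vanishing on $\mathcal S_T$, let $\|e\|_\omega$ be the least $z$ such that, for every $t$,
$$|e|\le z\omega_t\quad\text{and}\quad Gv(e)\le z^2\omega_t^2\quad\text{on }\mathcal S_t.$$
If $|e|\le|Pe|+f$, then $|e|\le Gf$. Since $\omega_t$ decreases in $t$, (7) shows that
$$Gf\le z\omega_t\text{ on every }\mathcal S_t\quad\Longrightarrow\quad\|e\|_\omega\le\sqrt2\,z.\tag{9}$$

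Now split the dates from $t$ onward into blocks of length $\ell$. Apply (6) and Cauchy–Schwarz on each block. Since $\delta\ell\le2\Delta/k\le1$, on $\mathcal S_t$ we get
$$G|\kappa(V+e)-\kappa(V)|\le\sum_{j\ge0}2^{-j}\omega_t\|e\|_\omega\big(\sqrt{2\delta\ell}+\delta\ell\big)\le7\sqrt{\Delta/k}\;\omega_t\|e\|_\omega.\tag{10}$$

**Induction.** Let $U_i=\mathbb EX_i$ and $z_i=\|U_i-V\|_\omega$. We prove by induction that $\mathbb EX_i^2\le A^2$ and $z_i\le30(1+\Delta)$.

Let $R$ be the premium estimate used by $X_i$. For $i\ge1$, the bound on $z_{i-1}$ and (8) give
$$\|U_{i-1}\|_\infty^2+Gv(U_{i-1})\le C4^k(1+\Delta)^2.$$
Together with (3) and (6), this yields
$$T\,G(\mathbb ER^2)\le C4^k(1+\Delta)^4.$$
The last bound is trivial for $i=0$.

Along one nominal path, let $H=\sum_uTB_uR_u$. Averaging over the $B_u$ first gives $\mathbb EH^2\le2T\,G(\mathbb ER^2)$.

Both $X_i$ and the continuation sample $Y$ are at most one. Dropping the maxima in Algorithm 2 bounds each from below by a weighted average of $-H$ over the paths of its recursion tree. A path chosen with these weights has the nominal law. By Jensen's inequality, both $\mathbb E(1-X_i)^2$ and $\mathbb E(1-Y)^2$ are at most $\mathbb E(1+H)^2$. Hence $\mathbb EX_i^2$ and $\mathbb EY^2$ are at most $A^2$.

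The average of $M$ continuation samples therefore has standard deviation at most $\eta/J$. Where $g=0$, we have $V=PV-\kappa(V)$. So $e=U_i-V$ satisfies
$$|e|\le|Pe|+|\mathbb ER-\kappa(V)|+(\eta/J)\,1_{\{g>0\}}.$$
For $i=0$, (8) and (9) give $z_0\le9(1+\Delta)$. For $i\ge1$, (3) gives
$$|\mathbb ER-\kappa(V)|\le2|\kappa(U_{i-1})-\kappa(V)|+\eta\kappa(V)+4\eta\delta.$$
Then (8)–(10) imply
$$z_i\le20\sqrt{\Delta/k}\;z_{i-1}+15(1+\Delta)\eta.$$
The coefficient of $z_{i-1}$ is at most $1/2$, which closes the induction. Iterating this inequality and using $\|U_k-V\|_\infty\le2^kz_k$ proves the proposition. ∎

## 8 Proof of Theorem 1

### 8.1 Upper Bound

On the thinned instance, one run of $X_i$ generates at most $TM^J$ continuation samples at its own level. It therefore invokes Algorithm 1 at most $M^J=O^*(1)$ times in expectation.

By Lemma 2, $X_k$ makes $O^*(T^{k+1})$ expected calls to the thinned instance. By Lemma 3, these cost $O^*(T^{k+2})$ original calls. A run in step 3 of Algorithm 3 is thus aborted with probability $o(1)$.

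Without the abort, Chebyshev's inequality puts its average within $\eta$ of $\mathbb EX_k$ with probability at least $15/16$. For large $T$, the median therefore has this accuracy with probability at least $1-T^{-2}$, and it costs at most $T^{k+3}$ calls.

By Proposition 1 and Lemma 3, its error is then at most
$$9(1+\Delta)(1600\Delta/k)^{k/2}+\big(30\cdot2^k(1+\Delta)+3\big)\eta.$$
Choose $\eta$ so that the second term is at most the first. Since $1+\Delta\le k\le2^k$, the sum is at most $(C\Delta/k)^{k/2}$.

### 8.2 Lower Bound

Let $a\le1/12$ be a small absolute constant, fixed in Step 2. Put
$$m=\lfloor T/(k+1)\rfloor,\qquad\lambda=\theta\sqrt m,\qquad r=\lceil20k^2\log T\rceil,\qquad b=\lfloor m/r^2\rfloor.$$
When the constant in the theorem is large enough, its hypotheses imply
$$\frac\Delta{4k}\le\lambda^2\le a^4,\qquad\theta m\ge1,\qquad r^2\le m.$$
They also imply that $b^k$ is at least (4).

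**Step 1: the priors.** A *block of type* $h\in\{0,1\}$ is a binary tree of depth $m$ with random leaf types. Give its internal nodes independent labels $\xi\sim\nu_h$ from Lemma 5. For a leaf $x\in\{\pm1\}^m$, define
$$\varphi(x)=\frac a{\sqrt m}\sum_{t<m}x_{t+1}\,\xi_{(x_1,\dots,x_t)}.$$
Given the labels, leaf types are independent, and $x$ has type 1 with probability
$$p(x)=\tfrac12+\tfrac14\sin\varphi(x).$$

Let $\mathcal D_0^h$ be a single leaf with payoff $h$. To sample $\mathcal D_{j+1}^h$, draw a block of type $h$. Then attach to each leaf of type $h'$ an independent tree from $\mathcal D_j^{h'}$.

The final prior $\mathcal D^h$ is a binary tree of depth $m$ with an independent copy of $\mathcal D_k^h$ at every leaf. We pad it to depth $T$ with final flips that do not affect the payoff. All earlier payoffs are zero. Since the transitions are known, only queries of terminal payoffs carry information.

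**Step 2: the values are separated.** Let $w_j^h$ be the mean robust value under $\mathcal D_j^h$, and put $d_j=w_j^1-w_j^0$. Let $\sigma_j$ be the larger of the two standard deviations. We show that
$$d_{j+1}\ge a\lambda d_j/32,\qquad\lambda\sigma_j\le a^{3/2}d_j.\tag{11}$$
The second statement holds at $j=0$, where $d_0=1$ and $\sigma_0=0$. In this step, the constants $C$ do not depend on $a$, and $L^2$ refers to the prior.

First consider noise $N$ on the leaves of a block. Suppose that, given the labels, its entries are independent and centered, with variance at most $\sigma^2$. At a node with $2^i$ leaves, $Z(N)$ has $L^2$ norm at most $\sigma2^{-i/2}$. Hence
$$\|\Phi(N)\|_{L^2}\le3\sigma,\qquad\|\overline N\|_{L^2}\le2^{-m/2}\sigma.$$
Since $\theta m\ge1$, both $\theta$ and $2^{-m/2}$ are at most $2\lambda^2$. Thus
$$\|\overline N\|_{L^2}+\theta\|\Phi(N)\|_{L^2}\le C\lambda^2\sigma.\tag{12}$$

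Now consider the top block of $\mathcal D_{j+1}^h$. The robust values of the attached trees form the function
$$X=\frac{w_j^0+w_j^1}2+\frac{d_j}4(\varphi+\chi)+N,\qquad\chi=\sin\varphi-\varphi,$$
where $N$ is noise as above with $\sigma\le d_j+\sigma_j$.

For a fixed leaf, $\varphi$ is a sum of independent symmetric variables. Their total variance is $a^2$, and each is bounded by $6a$. Rosenthal's inequality gives $\mathbb E\varphi^6\le Ca^6$, so $\mathbb E\|\chi\|^2\le Ca^6$. By symmetry, $\mathbb E\overline\chi=0$. Directly from the definition of $\varphi$,
$$\overline\varphi=0,\qquad\theta\,\mathbb E\Phi(\varphi)=a\lambda\,\mathbb E_{\nu_h}|\xi|,\qquad\theta\|\Phi(\varphi)\|_{L^2}\le a\lambda.$$

Apply Lemma 4 to $X-(w_j^0+w_j^1)/2$. Using (12) and the seminorm property of $\Phi$, we get
$$\mathcal E(X)=\frac{w_j^0+w_j^1}2-\frac{d_j}4\theta\Phi(\varphi)+\frac{d_j}4\overline\chi+\mathrm{Rem},$$
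where
$$\|\mathrm{Rem}\|_{L^2}\le C\lambda a^3d_j+C\lambda^2(d_j+\sigma_j)\le Ca^{3/2}\lambda d_j.$$
The last inequality uses $\lambda\le a^2$ and the induction hypothesis.

Lemma 5 now gives
$$d_{j+1}\ge(a/16-Ca^{3/2})\lambda d_j,$$
and the same decomposition gives $\sigma_{j+1}\le Ca^3d_j$. For small $a$, it follows that $d_{j+1}\ge a\lambda d_j/32$ and $\lambda\sigma_{j+1}\le Ca^2d_{j+1}\le a^{3/2}d_{j+1}$. This proves (11), and hence
$$d_k\ge(c\Delta/k)^{k/2}.$$

Under the final prior $\mathcal D^h$, the values at depth $m$ equal $w_k^h$ plus independent noise. By Lemma 4 and (12), the root value is within $C\lambda^2\sigma_k\le Ca^2d_k$ of $w_k^h$ in $L^2$. For small $a$, Chebyshev's inequality yields
$$\mathbb P_{\mathcal D^h}\big(|V(\text{root})-w_k^h|\le d_k/8\big)\ge0.9.\tag{13}$$

**Step 3: one block is hard to identify.** The *advantage* of a test is the absolute difference of its acceptance probabilities under the two hypotheses. We claim that an adaptive test reading at most $b$ leaf types of a block has advantage at most $\zeta=6m2^{-r}$. It suffices to consider deterministic decision trees that never repeat a query.

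Change the label law from $\nu_0$ to $\nu_1$ one depth at a time. At the depth being changed, draw the labels from $\nu_h$ and multiply them by a complex number $z$. Given the labels, the acceptance probability is a sum, over accepting transcripts, of products of factors $p(x)$ and $1-p(x)$. Its expectation is an entire function $F_h(z)$.

Each leaf has one ancestor at this depth. For $|z|\le2$, therefore,
$$|\operatorname{Im}\varphi(x)|\le12ar/\sqrt m\le y,\qquad\text{where }y=r/\sqrt m\le1.$$
It follows that $\operatorname{Re}p\in[0.1,0.9]$ and $|\operatorname{Im}p|\le0.3y$. Hence
$$|p|+|1-p|\le1+\frac{(\operatorname{Im}p)^2}{2\operatorname{Re}p\,(1-\operatorname{Re}p)}\le1+y^2.$$
Summing absolute values over the decision tree gives $|F_h(z)|\le(1+y^2)^b\le3$.

The coefficient of $z^i$ in $F_h$ is the expectation of a polynomial of degree $i$ in the labels at this depth. These labels are independent, so the coefficient is the same for both $h$ when $i\le r$. Cauchy's estimate gives
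$$|F_0(1)-F_1(1)|\le6\sum_{i>r}2^{-i}=6\cdot2^{-r}.$$
Summing over the $m$ depths proves the claim.

**Step 4: the costs multiply.** Let $\zeta_j$ be the largest advantage between $\mathcal D_j^0$ and $\mathcal D_j^1$ with $b^j$ queries. Then $\zeta_1\le\zeta$, and we claim that
$$\zeta_{j+1}\le\zeta+2b^{j+1}\zeta_j\qquad(j\ge1).$$

Replace each tree attached to the top block by a *lazy oracle*. This oracle answers its first $b^j$ queries from an independent sample of $\mathcal D_j^0$. If another query arrives, it reads its leaf type $h'$. It then resamples its tree from $\mathcal D_j^{h'}$, conditionally on the answers already given. This is well defined because every payoff pattern has positive probability.

Condition on the top block, and make the replacements one at a time, in the order in which the trees are first queried. One replacement changes the law of the transcript before that tree's $(b^j+1)$st answer by at most $\zeta_j$ in total variation. Given that transcript, the law of the remainder is unchanged. At most $b^{j+1}$ trees are queried. So under each hypothesis, the acceptance probability changes by at most $b^{j+1}\zeta_j$.

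With lazy oracles, the test reads at most $b$ leaf types of the top block. Step 3 bounds its advantage by $\zeta$, which proves the claim.

For the final priors, switch the queried copies of $\mathcal D_k^h$ from $h=0$ to $h=1$ one at a time. With $b^k$ queries, the advantage is at most
$$b^k\zeta_k\le(3T^k)^k\cdot6T\,2^{-r}\le0.1.\tag{14}$$

**Step 5: reduction to testing.** Given an estimator, guess $h$ by comparing its output with $w=(w_k^0+w_k^1)/2$. By (14), the two error probabilities sum to at least $0.9$.

By (13), under one of the priors, with probability at least $0.35$ the guess is wrong and $|V(\text{root})-w_k^h|\le d_k/8$. On that event, the estimation error is at least $3d_k/8$. Some instance therefore has expected error at least $d_k/8\ge(c\Delta/k)^{k/2}$. ∎

## 9 Proof of Theorem 2

**Upper bound.** Run Algorithm 3 with $\varepsilon$ equal to the bound in Theorem 1(a), and let $\pi$ be the resulting policy. Put $e_t=\sup_{\mathcal S_t}(V-V^\pi)$, so that $e_T=0$.

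Consider a decision at $s\in\mathcal S_t$ for which $|\widehat V(s)-V(s)|\le\varepsilon$.

- If the algorithm stops, then $V(s)-g(s)\le2\varepsilon$.
- If it continues, then $g(s)<V(s)$, so $V(s)=\rho V(s)$. The loss is $\rho V(s)-\rho V^\pi(s)\le e_{t+1}$.

An inaccurate estimate has probability at most $T^{-2}$ and loses at most one. Hence
$$e_t\le\max\{2\varepsilon,e_{t+1}\}+T^{-2}.$$
The regret is at most $2\varepsilon+1/T$, which is at most $3\varepsilon$ for large $T$. Enlarging $C$ gives the claim.

**Lower bound.** Use the priors of Section 8.2, and give the root the payoff $w=(w_k^0+w_k^1)/2$. This payoff is the same under both priors, so (14) still holds.

On the event in (13), stopping at the root loses at least $3d_k/8$ when $h=1$. Continuing loses at least $3d_k/8$ when $h=0$, whatever the policy does later. The root decision is a test using at most $b^k$ queries. The calculation in Step 5 therefore gives an instance with robust regret at least $d_k/8\ge(c\Delta/k)^{k/2}$. ∎
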